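\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{hyperref}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\vol}{vol}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title[Recurrence and consensus for mixed HK dynamics]{Recurrence and consensus for mixed Hegselmann-Krause group dynamics on infinite graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks

\begin{abstract}
We consider the mixed Hegselmann-Krause model under group interaction on an infinite, connected, locally finite graph. The degrees of stubbornness $\alpha_v(t)$ may depend arbitrarily on the individual and on time. Suppose that $\sum_t(1-\alpha_v(t))=\infty$ for every $v$ and that the initial opinions are within the confidence threshold of one another. We prove that any two individuals approach each other, for all such choices, if and only if the graph is recurrent. On a transient graph, the limiting disagreement between a vertex and its neighbors is $O((\log R)/R)$ times the threshold when the effective resistance $R$ from the vertex to infinity is large, and this order is attained on trees of maximum degree three. On the one-sided path, for any threshold and any stubbornness, we prove that all opinions converge if the initial opinions have a limit at infinity.
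\end{abstract}

\maketitle

\section{Introduction}
In the Hegselmann-Krause (HK) model~\cite{HK}, an individual moves to the mean of the opinions that lie within a confidence threshold $\epsilon>0$ of its own. The inertial HK systems of Chazelle and Wang~\cite{CW} and the mixed HK model of Li~\cite{mHK,mHK2} let each individual make only part of this move. Li~\cite{Li} carried the mixed model over to infinite graphs. We study its group interaction mode, and ask on which infinite graphs agreement is reached however the individuals vary their stubbornness.

The \emph{social graph} $G=(V,E)$ is infinite, connected and locally finite. Its degrees need not be bounded. Individual $v$ has an opinion $x_v(t)\in\R^d$ and a \emph{degree of stubbornness} $\alpha_v(t)\in[0,1]$. The \emph{profile} at time $t$ is the spanning subgraph of $G$ formed by the edges $(u,v)$ with $\norm{x_u(t)-x_v(t)}\le\epsilon$. If $\mathscr N_v(t)$ consists of $v$ and its neighbors in the profile, then
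\begin{equation}\label{eq:model}
x_v(t+1)=\alpha_v(t)x_v(t)+\frac{1-\alpha_v(t)}{|\mathscr N_v(t)|}\sum_{u\in\mathscr N_v(t)}x_u(t).
\end{equation}
The opinion $x_v$ is \emph{asymptotically stable} if it converges as $t\to\infty$. We call the array $(\alpha_v(t))$ a \emph{schedule}. It is
\begin{itemize}
\item \emph{persistent} if $\sum_t(1-\alpha_v(t))=\infty$ for every $v$, and
\item \emph{asynchronous} if at each time one individual has $\alpha_v(t)=0$ and all others have $\alpha_v(t)=1$.
\end{itemize}
In~\cite{Li} the schedule is random and independent and identically distributed in time. It is then almost surely persistent, provided that each individual has $\alpha_v(t)<1$ with positive probability. We make no distributional assumption. Our positive results apply to each realization, while our counterexamples use deterministic schedules that change with time.

The diameter $\Delta(t)=\sup_{u,v}\norm{x_u(t)-x_v(t)}$ is nonincreasing, so the profile is always $G$ when $\Delta(0)\le\epsilon$. More generally, we say that the profile \emph{settles} if each edge enters or leaves it finitely many times. The edges that eventually stay form the \emph{limiting profile}.

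Li proves two theorems on group interaction. The first, \cite[Theorem~1]{Li}, concerns asymptotic stability on the one-sided path, for scalar opinions that are nonincreasing and convex and whose profile is the whole path. The second, \cite[Theorem~2]{Li}, states that neighbors approach each other on an $(r-1)$-regular, possibly disconnected, graph. It assumes that the profile is the whole graph, that all individuals share one degree of stubbornness $\alpha_t$ with $\liminf\alpha_t<1$, and that the closed neighborhoods of adjacent vertices have more than $2r/3$ vertices in common. No infinite connected graph meets the last condition. Indeed, fewer than $r/3$ vertices leave the closed neighborhood at each step of a path, while vertices at distance three have disjoint closed neighborhoods. So every component has diameter at most two.

Other work on infinite graphs concerns averaging without a threshold, from independent and identically distributed initial opinions. On graphs of bounded degree, convergence is known for synchronous updates~\cite{AAAP}, for vertex updates driven by Poisson clocks~\cite{EPP}, and for edge averaging~\cite{GV,EPP2}. Arbitrary update orders on finite graphs are considered by Amir, Nazarov and Peres~\cite{ANP}. Here both the initial opinions and the schedule are worst case.

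The energy bounds of~\cite{CW,mHK} control the sum of the squared steps by the initial energy, which is usually infinite on an infinite graph. We work instead with a dual process. It is a signed version of the fragmentation process of Elboim, Peres and Peretz~\cite{EPP}; H\"aggstr\"om~\cite{Hag} used a similar duality for the Deffuant model. From the divisible sandpile~\cite{LP} we borrow the odometer, which records how much each vertex has emitted. The new steps are an inequality for the Dirichlet energy of the unsigned odometer (Lemma~\ref{lem:energy}) and the decay estimate derived from it (Lemma~\ref{lem:halving}). We do not treat pair interaction, or the limiting behavior of trajectories whose profile does not settle.

\section{Main results}
Fix $d\ge1$ and $\epsilon>0$. A connected graph is \emph{recurrent} if simple random walk on it is recurrent, and \emph{transient} otherwise. The first theorem removes the regularity, the overlap condition and the common stubbornness from the consensus problem of~\cite{Li}, and identifies the graphs on which consensus is guaranteed.

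\begin{theorem}\label{thm:recurrence}
The following are equivalent.
\begin{itemize}
\item[(a)] $G$ is recurrent.
\item[(b)] For every persistent schedule and all initial opinions with $\Delta(0)\le\epsilon$, we have $\norm{x_u(t)-x_v(t)}\to0$ for all $u,v\in V$.
\item[(c)] For every persistent schedule and all bounded initial opinions for which the profile settles, we have $\norm{x_u(t)-x_v(t)}\to0$ whenever $u$ and $v$ are in the same component of the limiting profile.
\end{itemize}
If $G$ is transient, then (b) fails for an asynchronous schedule.
\end{theorem}

Thus (b) holds on $\Z^2$ and fails on $\Z^3$. The failure is caused by differences in stubbornness. If $\alpha_v(t)=\alpha_t$ is persistent and $\Delta(0)\le\epsilon$, then~\eqref{eq:model} is a time change of a lazy random walk, and the classical coupling gives consensus on every lattice $\Z^k$.

Theorem~\ref{thm:recurrence} rests on a local estimate that holds at finite times. For a finite set $D$ containing a vertex $o$, let $R(o,D)$ be the effective resistance between $o$ and $V\setminus D$, and let $\vol(D)=\sum_{v\in D}\deg v$. A \emph{round} for a set of individuals is a time interval $I$ such that $\sum_{t\in I}(1-\alpha_v(t))\ge1$ for every $v$ in the set. An individual may update any number of times within a round.

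\begin{theorem}\label{thm:rate}
Let $D$ be finite, $o\in D$ and $R=R(o,D)\ge2$. Assume that every edge with an endpoint in $D$ is in the profile at the times $s,\dots,T-1$, and that these times contain $N\ge1$ disjoint rounds for $D$. Then every neighbor $j$ of $o$ satisfies
\[
\norm{x_o(T)-x_j(T)}\le\Delta(s)\Big(\frac{6\log_2R+8}{R}+\frac{4R\vol(D)}{N}\Big).
\]
\end{theorem}

The order of the first term cannot be improved. To state this, let $R(o,\infty)=\sup_DR(o,D)$, which is finite exactly when $G$ is transient, and let
\[
\Gamma(o)=\frac1\epsilon\,\sup\ \limsup_{t\to\infty}\ \max_{j\sim o}\norm{x_o(t)-x_j(t)},
\]
where the supremum is over persistent schedules and initial opinions with $\Delta(0)\le\epsilon$.

\begin{theorem}\label{thm:sharp}
\leavevmode
\begin{itemize}
\item[(a)] If $G$ is transient and $R=R(o,\infty)>2$, then
\[
\frac1{R\deg o}\le\Gamma(o)\le\frac{6\log_2R+8}{R}.
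\]
\item[(b)] There are transient trees of maximum degree three, with $R=R(o,\infty)$ arbitrarily large, for which $\Gamma(o)\ge(\log_2R)/(24R)$.
\item[(c)] Let $G=\Z^2$ and $N\ge16$. The supremum of $\norm{x_u(T)-x_v(T)}/\epsilon$, taken over edges $(u,v)$, initial opinions with $\Delta(0)\le\epsilon$, and schedules and times $T$ such that $N$ disjoint rounds for $V$ precede $T$, lies between $c/\log N$ and $C\log\log N/\log N$. Here $c,C>0$ are absolute constants.
\end{itemize}
\end{theorem}

Individuals can approach each other without converging, so we turn to asymptotic stability. The opinions at time $s$ have a \emph{limit at infinity} if there is $z\in\R^d$ such that $\{v:\norm{x_v(s)-z}>\delta\}$ is finite for every $\delta>0$.

\begin{theorem}\label{thm:stable}
\leavevmode
\begin{itemize}
\item[(a)] Let $G$ be the path with edges $(i,i+1)$, $i\ge1$. If the opinions at some time $s$ have a limit at infinity, then every $x_i$ is asymptotically stable under every schedule. Conversely, if they have no limit at infinity and the profile at time $s$ is $G$, then there is a persistent schedule from time $s$ on under which no $x_i$ is asymptotically stable.
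\item[(b)] Let $G$ be transient and let the schedule be arbitrary. If the opinions at time $s$ have a limit at infinity and the profile is $G$ at all times $t\ge s$, then every $x_v$ is asymptotically stable.
\item[(c)] On $G=\Z$, there are a persistent schedule and initial opinions with $\Delta(0)\le\epsilon$, all but one of them equal, for which no $x_i$ is asymptotically stable.
\end{itemize}
\end{theorem}

A bounded monotone sequence has a limit. So part (a) contains the bounded case of~\cite[Theorem~1]{Li}, and it needs no assumption on the dimension, the profile, monotonicity or convexity. Boundedness is not stated in~\cite[Theorem~1]{Li}, but it is needed there. The opinions $x_i(0)=-i\epsilon$ satisfy the hypotheses of that theorem, and with $\alpha_i(t)\equiv0$ we get $x_1(t)=-\epsilon\,\mathbb E X_t\to-\infty$, where $X_t$ is a null recurrent walk on the path.

\section{Properties of the model}
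For real functions on $V$, write $\ip fh=\sum_vf(v)h(v)$ and
\[
Lf(v)=\sum_{u\sim v}\big(f(v)-f(u)\big),\qquad
\En(f,h)=\sum_{(u,v)\in E}\big(f(u)-f(v)\big)\big(h(u)-h(v)\big),
\]
with each edge counted once, and put $\En(f)=\En(f,f)$. If $f$ or $h$ has finite support, then $\En(f,h)=\ip f{Lh}$. In particular, $\sum_vLh(v)=0$ if $h$ has finite support.

We use the following standard facts; see~\cite[Chapter~2]{LyP}. For a finite set $D\ne V$ and $v\in D$, let $g_D(\cdot,v)$ be the function that vanishes off $D$ and satisfies $Lg_D(\cdot,v)=\delta_v$ on $D$. The kernel $g_D$ is symmetric and $0\le g_D(u,v)\le g_D(v,v)=R(v,D)$. If $f$ vanishes off $D$, then $f(o)=\En(f,g_D(\cdot,o))$, and hence
\begin{equation}\label{eq:resistance}
f(o)^2\le R(o,D)\,\En(f).
\end{equation}
On a transient graph, $g_D$ increases to a finite kernel $g$ as $D\uparrow V$. On a recurrent graph, every bounded $f$ with $Lf\le0$ is constant, and every connected subgraph is recurrent.

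A sequence of functions $(f_t)$ \emph{averages on $D$} with \emph{rates} $\lambda_t$ if
\[
f_{t+1}(v)=f_t(v)-\lambda_t(v)Lf_t(v)\quad\text{and}\quad 0\le\lambda_t(v)\le\frac1{\deg v+1}\qquad(v\in D).
\]
Then $f_{t+1}(v)$ is a convex combination of values of $f_t$. While the profile contains every edge meeting $D$, each coordinate of~\eqref{eq:model} averages on $D$ with $\lambda_t(v)=(1-\alpha_v(t))/(\deg v+1)$. The statements about averaging sequences below hold on every connected locally finite graph, finite or not, so we may apply them to components of a profile.

The first lemma is a form of the path and order preserving lemmas of~\cite{Li} that allows a disconnected profile. It shows that on a path the profile always settles.

\begin{lemma}\label{lem:path}
If $G$ is a path, then no edge ever leaves the profile. If $(f_t)$ averages on a whole path and $f_0$ is nonincreasing along the path, then so is every $f_t$.
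\end{lemma}

\begin{proof}
Let $(i,i+1)$ be in the profile at time $t$. For $k\in\{i,i+1\}$ put $\lambda_k=(1-\alpha_k(t))/|\mathscr N_k(t)|\le1/2$. With all opinions on the right taken at time $t$,
\begin{align*}
x_{i+1}(t+1)-x_i(t+1)={}&(1-\lambda_i-\lambda_{i+1})(x_{i+1}-x_i)\\
&+\lambda_i(x_i-x_{i-1})+\lambda_{i+1}(x_{i+2}-x_{i+1}),
\end{align*}
where a term is omitted if its edge is not in the profile. The coefficients are nonnegative and their sum is at most one, which gives the first claim. The same identity for $f_t$ gives the second.
\end{proof}

On a recurrent graph, convergence spreads from one individual to all the others.

\begin{lemma}\label{lem:osc}
Let $(f_t)$ be uniformly bounded and average on $V$. Then $\omega=\limsup f_t-\liminf f_t$ satisfies $L\omega\le0$. If $\omega\equiv0$, then $L(\lim f_t)(v)=0$ whenever $\sum_t\lambda_t(v)=\infty$. If the graph is recurrent and $f_t$ converges at one vertex, then it converges at every vertex.
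\end{lemma}

\begin{proof}
We may assume that there are at least two vertices. If $\sum_t\lambda_t(v)<\infty$, then $f_t(v)$ converges, so $\omega(v)=0$ and $L\omega(v)\le0$. Otherwise write $f_{t+1}(v)=(1-\theta_t)f_t(v)+\theta_ta_t$, where $\theta_t=\lambda_t(v)\deg v$ and $a_t$ is the mean of $f_t$ over the neighbors of $v$. Since $\sum_t\theta_t=\infty$,
\[
\liminf a_t\le\liminf f_t(v)\le\limsup f_t(v)\le\limsup a_t.
\]
Hence $L(\limsup f_t)(v)\le0\le L(\liminf f_t)(v)$, and the first two claims follow. On a recurrent graph $\omega$ is therefore constant, which gives the third.
\end{proof}

Suppose that the rates are not summable at any vertex of a finite set $D\ne V$ and vanish off $D$. Then $\omega\equiv0$ by the maximum principle. So $f_t$ converges to the \emph{harmonic replacement} of $f_0$ on $D$, that is, the function $f$ with $f=f_0$ off $D$ and $Lf=0$ on $D$. Only finitely many values are involved, so boundedness is not needed here. To \emph{relax} $D$ will mean to update its members asynchronously in cyclic order, each at least once, until the opinions are within a prescribed distance of their harmonic replacement. We do this only when the profile remains $G$.

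We now define the dual process. A \emph{run} on a finite set $D$ is a sequence $(y_k)$ that vanishes off $D$ and averages on $D$. Its \emph{charge} is $\mu_k=\mathbf 1_DLy_k$. Put $c_k=\lambda_k\mu_k=y_k-y_{k+1}$. For $v\in D$,
\begin{equation}\label{eq:charge}
\mu_{k+1}(v)=\mu_k(v)-Lc_k(v)=\big(1-\lambda_k(v)\deg v\big)\mu_k(v)+\sum_{u\sim v}c_k(u).
\end{equation}
So each vertex sends the amount $c_k(v)$ to each neighbor, charges of opposite sign cancel, and charge that leaves $D$ is removed. If $D\ne V$, then any $\mu_0$ supported in $D$ can be prescribed, by taking $y_0=g_D\mu_0$. Define
\[
w_{a,b}=\sum_{a\le k<b}|c_k|,\qquad\Psi_k=\En(y_k)+\norm{\mu_k}_1^2.
\]
We call $w_{a,b}$ the \emph{odometer}. Although it adds the emissions without their signs, its energy is controlled by the decrease of $\Psi$.

\begin{lemma}[odometer inequality]\label{lem:energy}
Along a run, $\norm{\mu_k}_1$ is nonincreasing, and for $a\le b$,
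\begin{gather}
Lw_{a,b}\le|\mu_a|-|\mu_b|\quad\text{on }D,\label{eq:sub}\\
\En(w_{a,b})+2\ip{w_{a,b}}{|\mu_b|}\le\Psi_a-\Psi_b.\label{eq:energy}
\end{gather}
In particular, $\Psi_k$ is nonincreasing.
\end{lemma}

\begin{proof}
The triangle inequality in~\eqref{eq:charge} gives
\begin{equation}\label{eq:triangle}
|\mu_{k+1}|\le|\mu_k|-L|c_k|\quad\text{on }D,
\end{equation}
and summing over $k$ gives~\eqref{eq:sub}. Let $F_k=\{v:\mu_k(v)\mu_{k+1}(v)<0\}$. At $v\in F_k$, the term $q=(1-\lambda_k(v)\deg v)\mu_k(v)$ in~\eqref{eq:charge} has the sign opposite to $\mu_{k+1}(v)$. Therefore
\[
|\mu_{k+1}(v)|\le\sum_{u\sim v}|c_k(u)|-|q|=|\mu_k(v)|-L|c_k|(v)-2|q|.
\]
Also $|q|\ge|c_k(v)|$, because $\lambda_k(v)\le1/(\deg v+1)$. Sum this improved inequality over $F_k$ and~\eqref{eq:triangle} over $D\setminus F_k$, and use $\sum_DL|c_k|=-\sum_{V\setminus D}L|c_k|\ge0$. With $m_k=\norm{\mu_k}_1$, we obtain $m_k-m_{k+1}\ge2\sum_{F_k}|c_k|$. It follows that
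\begin{equation}\label{eq:flip}
\begin{aligned}
2\ip{|c_k|}{|\mu_{k+1}|}-2\ip{c_k}{\mu_{k+1}}&=4\sum_{F_k}|c_k||\mu_{k+1}|\\
&\le2m_{k+1}(m_k-m_{k+1})\le m_k^2-m_{k+1}^2.
\end{aligned}
\end{equation}
Since $y_k=y_{k+1}+c_k$, we have $\En(y_k)-\En(y_{k+1})=2\ip{c_k}{\mu_{k+1}}+\En(c_k)$. For $k<b$ we have $w_{k,b}=w_{k+1,b}+|c_k|$. By~\eqref{eq:sub}, the inequality $\En(|c_k|)\le\En(c_k)$ and~\eqref{eq:flip},
\begin{align*}
\En(w_{k,b})-\En(w_{k+1,b})&=2\ip{|c_k|}{Lw_{k+1,b}}+\En(|c_k|)\\
&\le2\ip{|c_k|}{|\mu_{k+1}|}+\En(c_k)-2\ip{|c_k|}{|\mu_b|}\\
&\le\Psi_k-\Psi_{k+1}-2\ip{|c_k|}{|\mu_b|}.
\end{align*}
Summing over $a\le k<b$ proves~\eqref{eq:energy}.
\end{proof}

A run with the rates in reverse order traces opinions back to their sources. The influence of the individuals outside $D$ is then bounded by the flux of the odometer out of $D$.

\begin{lemma}[duality]\label{lem:dual}
Let $f_0,\dots,f_n$ average on a finite set $D$ with rates $\lambda_0,\dots,\lambda_{n-1}$, and let $\eta$ be a function with $|f_t|\le\eta$ off $D$ for all $t$. Every run on $D$ with rates $\lambda_{n-1},\dots,\lambda_0$ satisfies
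\[
|\ip{\mu_0}{f_n}|\le|\ip{\mu_n}{f_0}|-\sum_{u\notin D}\eta(u)Lw_{0,n}(u).
\]
\end{lemma}

\begin{proof}
Write $f=f_{n-k-1}$. By~\eqref{eq:charge},
\[
\ip{\mu_k}{f_{n-k}}=\ip{\mu_k}f-\ip{c_k}{Lf}=\ip{\mu_k-Lc_k}f=\ip{\mu_{k+1}}f-\sum_{u\notin D}f(u)Lc_k(u).
\]
For $u\notin D$ we have $|Lc_k(u)|\le-L|c_k|(u)$. Now sum over $0\le k<n$.
\end{proof}

In the next two lemmas, $D\ne V$ is finite, $o$ and $j$ are adjacent vertices of $D$, and the run has arbitrary rates and starts from $\mu_0=\delta_o-\delta_j$. Thus $y_0=g_D(\cdot,o)-g_D(\cdot,j)$ and $y_0(j)\le0\le y_0(o)$. By the maximum principle, $y_0(j)\le y_0\le y_0(o)$. Moreover $(y_0(o)-y_0(j))^2\le\En(y_0)=y_0(o)-y_0(j)$, so $\En(y_0)\le1$. Consequently,
\begin{equation}\label{eq:start}
|y_k|\le1,\qquad\norm{\mu_k}_1\le2,\qquad\Psi_k\le5\qquad\text{for all }k.
\end{equation}
We show that $\Psi$ halves whenever the odometer at $o$ grows by a fixed amount.

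\begin{lemma}[halving]\label{lem:halving}
If $w_{a,b}(o)\ge10$, then $\Psi_b\le\Psi_a/2$.
\end{lemma}

\begin{proof}
Let $A=\{o,j\}$. By~\eqref{eq:energy} and~\eqref{eq:start}, $|w_{a,b}(o)-w_{a,b}(j)|\le\sqrt5$, so $w_{a,b}\ge7$ on $A$. The function $\eta=\min(1,w_{a,b}/7)$ equals one on $A$ and zero off $D$. By~\eqref{eq:energy},
\begin{equation}\label{eq:eta}
\En(\eta)\le\frac{\Psi_a}{49},\qquad\ip\eta{|\mu_b|}\le\frac{\Psi_a}{14}.
\end{equation}

We first bound the charge. We have $|\mu_b|\le-Lw_{0,b}$ off $A$. On $D\setminus A$ this is~\eqref{eq:sub}, and off $D$ the left side is zero and the right side is nonnegative. Hence
\[
\ip{1-\eta}{|\mu_b|}\le-\ip{1-\eta}{Lw_{0,b}}=\En(\eta,w_{0,b})\le\frac{\sqrt{5\Psi_a}}7.
\]
Adding the second inequality of~\eqref{eq:eta} and using $\Psi_a\le\sqrt{5\Psi_a}$, we get $\norm{\mu_b}_1\le\frac3{14}\sqrt{5\Psi_a}$. That is,
\begin{equation}\label{eq:mass}
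\norm{\mu_b}_1^2\le\frac{45}{196}\Psi_a.
\end{equation}

To bound the energy, we apply duality to the run itself, on $D'=D\setminus A$. Fix $\ell\ge1$, and let $f_0=\dots=f_\ell=y_0$ and $f_{\ell+k}=y_k$ for $k\le b$. Since $Ly_0=0$ on $D'$, this sequence averages on $D'$, with rates $1/(\deg v+1)$ in the first $\ell$ steps and the rates of the run afterwards. By~\eqref{eq:start}, $|f_t|\le\eta$ off $D'$.

Let $(y'_k)$ be the run on $D'$ that has these rates in reverse order and initial charge $\nu_0=\mathbf 1_{D'}\mu_b$. Let $\nu_k$ be its charge and $w'$ its odometer over all $b+\ell$ steps. We have $\En(y'_0)=\ip{y'_0}{\nu_0}=\En(y'_0,y_b)$, so $\En(y'_0)\le\En(y_b)$. Lemma~\ref{lem:energy} now gives $\En(w')\le\Psi_b\le\Psi_a$, and $Lw'\le|\nu_0|$ on $D'$. By Lemma~\ref{lem:dual} and~\eqref{eq:eta},
\begin{align*}
|\ip{\nu_0}{y_b}|&\le|\ip{\nu_{b+\ell}}{y_0}|+\sum_{v\in D'}\eta(v)Lw'(v)-\En(\eta,w')\\
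&\le|\ip{\nu_{b+\ell}}{y_0}|+\ip\eta{|\nu_0|}+\frac{\Psi_a}7.
\end{align*}
The function $y'_b$ does not depend on $\ell$, and the later steps have rates $1/(\deg v+1)$. So as $\ell\to\infty$, $y'_{b+\ell}$ tends to the harmonic replacement of $y'_b$ on $D'$, which is zero. Thus $\nu_{b+\ell}\to0$. Since $|y_b|\le\eta$ on $A$, we conclude that
\[
\En(y_b)=\ip{\mu_b}{y_b}\le\ip\eta{|\mu_b|}+\frac{\Psi_a}7\le\frac3{14}\Psi_a.
\]
Together with~\eqref{eq:mass}, this gives $\Psi_b\le\frac{87}{196}\Psi_a$.
\end{proof}

After about $\log_2R(o,D)$ halvings, the odometer at $o$ can grow only by a constant. This bounds the flux out of $D$.

\begin{lemma}\label{lem:flux}
If $R=R(o,D)\ge2$, then for every $n$,
\[
-\sum_{u\notin D}Lw_{0,n}(u)\le\frac{11\log_2R+15}R.
\]
\end{lemma}

\begin{proof}
Let $w=w_{0,n}$ and $q=\lceil\log_2R\rceil$. Each step adds $|c_k(o)|\le\norm{\mu_k}_1/2\le1$ to the odometer at $o$. Starting from time zero, close a block of steps as soon as it has added at least $10$. Each block then adds at most $11$. If fewer than $q$ blocks are closed by time $n$, then $w(o)\le11q$. Otherwise, let the $q$th block close at time $a$. Lemma~\ref{lem:halving} gives $\Psi_a\le5/R$, so $w_{a,n}(o)^2\le R\Psi_a\le5$ by~\eqref{eq:resistance} and~\eqref{eq:energy}. In both cases
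\[
w(o)\le11q+\sqrt5\le11\log_2R+14.
\]
Let $\varphi=g_D(\cdot,o)/R$. Then $0\le\varphi\le1=\varphi(o)$, and $1-\varphi(j)\le L\varphi(o)=1/R$. By~\eqref{eq:sub}, $Lw\le\delta_o+\delta_j$ on $D$. Therefore
\[
-\sum_{u\notin D}Lw(u)=\sum_{v\in D}Lw(v)=\En(\varphi,w)+\sum_{v\in D}(1-\varphi(v))Lw(v)\le\frac{w(o)}R+\frac1R.\qedhere
\]
\end{proof}

It remains to control the charge that is still inside $D$. This is where the rounds enter.

\begin{lemma}\label{lem:gradient}
Let $D\ne V$ be finite, $o\in D$ and $R=R(o,D)\ge2$. Let $f_0,\dots,f_n$ take values in $[-1,1]$ and average on $D$. Assume that $\{0,\dots,n-1\}$ contains $N\ge1$ disjoint intervals $I$ with $\sum_{t\in I}\lambda_t(v)\deg v\ge1/2$ for all $v\in D$. Then for every $j\sim o$,
\[
|f_n(o)-f_n(j)|\le\frac{11\log_2R+15}R+\frac{8R\vol(D)}N.
\]
\end{lemma}

\begin{proof}
We have $j\in D$, since otherwise $R\le1$. Take the run with reversed rates and $\mu_0=\delta_o-\delta_j$. By Lemma~\ref{lem:dual} with $\eta\equiv1$ and Lemma~\ref{lem:flux}, it suffices to prove that $\norm{\mu_n}_1\le8R\vol(D)/N$.

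Let $p_k$ be the charge of the run with the same reversed rates and $p_0=\delta_o+\delta_j$. By~\eqref{eq:charge}, $|\mu_k|\le p_k$. As $p_k\ge0$, the odometer of this run over the $n$ steps is
\[
\bar w=g_Dp_0-g_Dp_n\le g_Dp_0=2g_D(\cdot,o)-y_0\le2R+1.
\]
Let $[a,b)$ be one of the $N$ intervals after reversal. Fix $v\in D$, and let $\theta_k$ be $\deg v$ times the rate of the run at $v$ in step $k$. From $p_{k+1}(v)\ge(1-\theta_k)p_k(v)$ we get
\[
\sum_{a\le k<b}\theta_kp_k(v)\ge p_a(v)\Big(1-\prod_{a\le k<b}(1-\theta_k)\Big)\ge(1-e^{-1/2})p_a(v)\ge\frac{p_a(v)}3.
\]
Sum over $v$ and over the intervals, and use $\norm{p_a}_1\ge\norm{p_n}_1$. This gives
\[
\frac N3\norm{p_n}_1\le\sum_{v\in D}\bar w(v)\deg v\le(2R+1)\vol(D).
\]
Finally, $3(2R+1)\le8R$ for $R\ge2$.
\end{proof}

A round for $D$ satisfies the condition on $I$ in Lemma~\ref{lem:gradient}, because $\deg v/(\deg v+1)\ge1/2$. In the constructions below the initial opinions are scalar, which covers every $d$ by placing them on a line. We write $B_k$ for the ball of radius $k$ about $o$ in the graph distance.

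\begin{proof}[\bf Proof of Theorem~\ref{thm:recurrence}]
Assume (a) and the hypotheses of (c), and let $H$ be a component of the limiting profile. Then $H$ is recurrent. For each finite set $D$ of its vertices, each coordinate of the opinions eventually averages on $D$ with respect to the graph $H$.

Suppose that $H$ is infinite, and let $(o,j)$ be an edge of $H$. Apply Lemma~\ref{lem:gradient} in $H$ to each coordinate, rescaled to lie in $[-1,1]$. By persistence, the number of rounds for $D$ tends to infinity with time. Hence $\limsup_t\norm{x_o(t)-x_j(t)}\le K(11\log_2R+15)/R$, where $R=R(o,D)\ge2$ is computed in $H$ and $K$ does not depend on $D$. As $D$ exhausts $H$, we have $R\to\infty$. So the endpoints of each edge of $H$ approach each other, and then so do any two vertices of $H$.

Suppose that $H$ is finite. After a shift of time, each coordinate is a run on the whole of $H$. By~\eqref{eq:energy}, $\En(w_{0,b})$ is bounded in $b$. So $w_{0,b}$ either stays bounded at every vertex or tends to infinity at every vertex. In the first case $y_b$ converges, and by Lemma~\ref{lem:osc} its limit is harmonic and hence constant. In the second case~\eqref{eq:energy} forces $\mu_b\to0$, so $\En(y_b)=\ip{\mu_b}{y_b}\to0$. This proves (c).

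Statement (c) implies (b), because the profile is always $G$ when $\Delta(0)\le\epsilon$.

Finally, let $G$ be transient. Give the individuals at distance $k$ from $o$ the initial opinion $z_k$, where $z_k=0$ for even $k$ and $z_k=\epsilon$ for odd $k$. In stage $k=1,2,\dots$, first relax $B_k$ and then relax $B_{k+1}\setminus\{o\}$, both to accuracy $1/k$. This schedule is asynchronous and persistent. During the first relaxation, nobody outside $B_k$ has moved yet, so it ends with $|x_o-z_{k+1}|\le1/k$. During the second, nobody outside $B_{k+1}$ has moved yet. On $B_{k+2}$, the corresponding harmonic replacement is
\begin{equation}\label{eq:frozen}
f=z_{k+2}+(x_o-z_{k+2})\frac{g_{B_{k+1}}(\cdot,o)}{R(o,B_{k+1})},\quad\text{so that}\quad|Lf(o)|=\frac{|x_o-z_{k+2}|}{R(o,B_{k+1})}.
\end{equation}
Some neighbor $j$ of $o$ has $|f(o)-f(j)|\ge|Lf(o)|/\deg o$. Letting $k\to\infty$ yields
\begin{equation}\label{eq:lower}
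\limsup_{t\to\infty}\ \max_{j\sim o}|x_o(t)-x_j(t)|\ge\frac\epsilon{R(o,\infty)\deg o}>0.
\end{equation}
So (b) fails.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:rate}]
We may assume that $0<\Delta(s)<\infty$. Project the opinions on a unit vector parallel to $x_o(T)-x_j(T)$. From time $s$ on, the projections stay in an interval of length at most $\Delta(s)$. Subtract its midpoint, divide by $\Delta(s)/2$, and apply Lemma~\ref{lem:gradient}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:sharp}]
(a) The lower bound is~\eqref{eq:lower}. For the upper bound, let $T\to\infty$ and then $D\uparrow V$ in Theorem~\ref{thm:rate}.

(b) Let $n\ge4$ and $\rho=12\cdot2^n$. Take the segment $\{-2^n,\dots,2^n\}$ of $\Z$, and join $o=0$ by a path of $\rho$ edges to the root of an infinite binary tree. The resistance $\rho_h$ between $o$ and level $h$ of the binary tree lies in $[\rho,\rho+1]$, and $R=\rho+1$. By scaling, let $\epsilon=2$. Give level $h$ the initial opinion in $\{-1,0,1\}$ that is congruent to $h$ modulo three, and give all other individuals the opinion zero. Each operation below uses a \emph{fresh} level, meaning one that is deeper than all levels used before. Such a level still holds its initial opinion. We first describe one cycle of operations as if all relaxations were exact.

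The cycle begins by choosing a fresh level with opinion zero, and relaxing the finite set formed by the segment, the joining path and the shallower levels. All opinions on the segment become zero.

For $1\le a,b\le2^n$ and $\sigma=\pm1$, the operation $(a,b,\sigma)$ chooses a fresh level $h$ with opinion $\sigma$, and relaxes the set formed by $\{-a+1,\dots,b-1\}$, the joining path and the shallower levels. Afterwards the current from level $h$ into $o$ is $J=(\sigma-x_0)/\rho_h$, and harmonicity at $o$ gives $2x_0-x_{-1}-x_1=J$. So on $[-a,b]$ the opinions equal the affine interpolation of $x_{-a}$ and $x_b$ plus $J\gamma$, where
\[
\gamma(i)=\frac{(a+i)b}{a+b}\quad(i\le0),\qquad\gamma(i)=\frac{a(b-i)}{a+b}\quad(i\ge0).
\]
Let $S(a,b)=(x_b-x_{-a})/(a+b)$. The operation does not change $S(a,b)$, and for $1\le a'\le a$ and $1\le b'\le b$ it results in
\begin{equation}\label{eq:slope}
S(a',b')=S(a,b)+J\,\frac{a'b-ab'}{(a+b)(a'+b')}.
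\end{equation}

For $k=n,n-1,\dots,1$, perform $(2^k,2^k,1)$ and then $(2^k,2^{k-1},-1)$. Since $|J|\le2/\rho$ and $0\le\gamma\le b$, an operation raises the maximum of $|x_i|$ over the segment by at most $2b/\rho$. The values of $b$ sum to less than $3\cdot2^n$. So $|x_0|\le1/2$ after each operation, and hence $\sigma J\ge1/(2R)$. Apply~\eqref{eq:slope} with $(a',b')=(2^k,2^{k-1})$ for the first operation of a pair, and with $(a',b')=(2^{k-1},2^{k-1})$ for the second. The factor multiplying $J$ is $1/6$ in the first case and $-1/6$ in the second. Thus each of the $2n$ operations raises the slope over the current window by at least $1/(12R)$, and the cycle ends with $S(1,1)\ge n/(6R)$. One of $|x_1-x_0|$ and $|x_0-x_{-1}|$ is then at least $n/(6R)$.

Now repeat the cycle forever, carrying out the relaxations of the $m$th cycle to accuracy $1/m$. The first operations of the cycles make the schedule persistent. Harmonic replacement does not increase distances in the supremum norm, so the error at the end of the $m$th cycle is at most $(2n+1)/m$. Therefore $\Gamma(o)\ge n/(12R)$, and $\log_2R\le n+4\le2n$ completes the proof.

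(c) On $\Z^2$, the resistance $R(o,B_r)$ has order $\log r$ and $\vol(B_r)$ has order $r^2$. Theorem~\ref{thm:rate} with $D=B_r$ and $r=\lceil N^{1/3}\rceil$ gives the upper bound for large $N$, and the remaining $N$ are covered by enlarging $C$. For the lower bound, start with opinion zero on $B_N$ and $\epsilon$ elsewhere, and make $N$ steps with $\alpha_v(t)=0$ for all $v$. These steps are $N$ rounds for $V$. After them $x_o=0$, and all opinions outside $B_{2N}$ equal $\epsilon$. Now relax $B_{2N}\setminus\{o\}$. As in~\eqref{eq:frozen}, sufficient accuracy makes some neighbor differ from $o$ by at least $\epsilon/(5R(o,B_{2N}))$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:stable}]
Fix a connected graph and a sequence of rates on it. Let $\mathcal X$ be the set of bounded functions $f_0$ for which the sequence that averages on the whole graph with these rates converges pointwise. The updates are linear and do not increase the supremum norm, so $\mathcal X$ is a closed linear subspace of $\ell^\infty$. It contains the constants. If it also contains every $\delta_v$, then it contains every function with a limit at infinity.

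(a) Suppose that the opinions at time $s$ have a limit at infinity. Then only finitely many edges are missing from the profile at time $s$. By Lemma~\ref{lem:path}, the profile is constant from some time $s'\ge s$ on. The opinions at time $s'$ still have a limit at infinity, because $x_i(s')$ is a convex combination of the $x_k(s)$ with $|k-i|\le s'-s$.

Consider a component of the final profile, with the rates used from time $s'$ on. It is a finite or one-sided path, so it is recurrent. If $f_0$ is bounded and nonincreasing along this path, then so is every $f_t$, by Lemma~\ref{lem:path}. The value at the left endpoint is then nonincreasing in $t$, so it converges, and Lemma~\ref{lem:osc} gives $f_0\in\mathcal X$. Each $\delta_v$ is a difference of two such functions. Hence every coordinate of $x(s')$, restricted to the component, lies in $\mathcal X$.

For the converse, the profile remains $G$ by Lemma~\ref{lem:path}. For $n=2,3,\dots$, relax $\{1,\dots,n-1\}$ to accuracy $1/n$, finishing at a time $t_n$. Individual $n$ has not moved between the times $s$ and $t_n$, so $\norm{x_i(t_n)-x_n(s)}\le1/n$ for $i<n$. As $(x_n(s))_n$ does not converge, neither does $(x_i(t_n))_n$.

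(b) Take the rates used from time $s$ on, and let $f_0=g(\cdot,v)$. This function is bounded and nonnegative, and $Lf_0\ge0$. The identity
\[
Lf_{t+1}(u)=\big(1-\lambda_t(u)\deg u\big)Lf_t(u)+\sum_{u'\sim u}\lambda_t(u')Lf_t(u')
\]
shows that $Lf_t\ge0$ for all $t$. (This preservation of superharmonicity is standard; compare~\cite{ANP}.) So $f_t$ is nonincreasing in $t$ and nonnegative, which gives $g(\cdot,v)\in\mathcal X$. By the symmetry of $g$,
\[
\delta_v=(\deg v)\,g(\cdot,v)-\sum_{u\sim v}g(\cdot,u)\in\mathcal X,
\]
and the claim follows.

(c) By scaling, let $\epsilon=1$. Let $x_{-1}(0)=1$ and let all other initial opinions be zero. We keep two anchors $a<0<b$, starting from $a=-1$ and $b=1$. Given $a'<a$, relaxing $\{a-K+1,\dots,a-1\}$ makes the opinions nearly affine on $[a-K,a]$. All opinions lie in $[0,1]$, so for large $K$ this brings $x_{a'}$ as close as we wish to $x_a$, and it does not move $x_b$. We may then use $a'$ as the left anchor. The right anchor can be advanced in the same way. Choose the errors of all advances to have sum at most $1/10$, so that the anchors always satisfy $x_a\ge9/10$ and $x_b\le1/10$.

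Advance the left anchor until $|a|\ge9b$, and relax $\{a+1,\dots,b-1\}$ to accuracy $1/10$. This gives $x_0\le3/10$. Then advance the right anchor until $b\ge9|a|$, and relax $\{a+1,\dots,b-1\}$ again. This gives $x_0\ge7/10$. Alternating these two steps forever produces a persistent schedule under which $x_0$ does not converge. By Lemma~\ref{lem:osc}, no opinion converges.
\end{proof}

\section{Statements and Declarations}
\subsection{Competing Interests}
None are declared.

\subsection{Data availability}
This work is theoretical and involves no data.

\begin{thebibliography}{99}

\bibitem{AAAP} G.~Amir, I.~Arieli, G.~Ashkenazi-Golan and R.~Peretz. Granular DeGroot dynamics -- a model for robust naive learning in social networks. arXiv:2102.11768.

\bibitem{ANP} G.~Amir, F.~Nazarov and Y.~Peres. Convergence rate of $\ell^p$-energy minimization on graphs: sharp polynomial bounds and a phase transition at $p=3$. arXiv:2508.19411.

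\bibitem{CW} B.~Chazelle and C.~Wang. Inertial Hegselmann-Krause systems. arXiv:1502.03332.

\bibitem{EPP} D.~Elboim, Y.~Peres and R.~Peretz. The asynchronous DeGroot dynamics. arXiv:2209.05764.

\bibitem{EPP2} D.~Elboim, Y.~Peres and R.~Peretz. The edge-averaging process on graphs with random initial opinions. arXiv:2504.19942.

\bibitem{GV} N.~Gantert and T.~Vilkas. The averaging process on infinite graphs. arXiv:2408.06859.

\bibitem{Hag} O.~H\"aggstr\"om. A pairwise averaging procedure with application to consensus formation in the Deffuant model. \emph{Acta Applicandae Mathematicae}, 119(1):185--201, 2012.

\bibitem{HK} R.~Hegselmann and U.~Krause. Opinion dynamics and bounded confidence: models, analysis, and simulation. \emph{Journal of Artificial Societies and Social Simulation}, 5(3), 2002.

\bibitem{LP} L.~Levine and Y.~Peres. Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile. \emph{Potential Analysis}, 30:1--27, 2009.

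\bibitem{mHK} H.-L.~Li. Mixed Hegselmann-Krause dynamics. \emph{Discrete and Continuous Dynamical Systems - B}, 27(2):1149--1162, 2022.

\bibitem{mHK2} H.-L.~Li. Mixed Hegselmann-Krause dynamics II. \emph{Discrete and Continuous Dynamical Systems - B}, 28(5):2981--2993, 2023.

\bibitem{Li} H.-L.~Li. Mixed Hegselmann-Krause dynamics on infinite graphs. arXiv:2408.03713, 2024.

\bibitem{LyP} R.~Lyons and Y.~Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.

\end{thebibliography}

\end{document}
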